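# A direct proof of efficiency for an estimating equation in the semiparametric skew-normal model

Claude

*Autonomous unpublished manuscript*

## Summary

Ma & Hart (2007) estimate the location and scale of a semiparametric skew-normal distribution by inserting a kernel estimator of the skewing function into the efficient score equation. Their efficiency theorem is derived here from an integration by parts, pointwise moment bounds and Bernstein's inequality. We assume a skewing function with two bounded derivatives, a Lipschitz kernel and nonsingular information, keep their conditions on the bandwidth and pilot estimator, and treat every consistent solution of the equation. The numerical derivative of the kernel estimator is shifted by a known constant so that the estimated score has mean zero. The original proof also relies on this mean being zero, and an example shows that the theorem can fail without the shift.

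*Some key words:* Efficient score; Integration by parts; Kernel estimator; Numerical derivative; Semiparametric model.

## 1. Introduction

The skew-normal distribution of Azzalini (1985) becomes a semiparametric model when its skewing function is left unspecified (Wang et al., 2004). The observations $X_1,\ldots,X_n$ are then independent, and $Z_i=(X_i-\xi_0)/\sigma_0$ has density
$$
f(y)=2\phi(y)\pi_0(y),
$$
where $\phi$ is the standard normal density, $\pi_0\ge0$ and $\pi_0(y)+\pi_0(-y)=1$. The parameter of interest is $\beta=(\xi,\sigma)^{\rm T}$, with true value $\beta_0$.

Ma et al. (2005) showed that the efficient score for $\beta$ is $\sigma_0^{-1}S(Z_i)$, where
$$
S(y)=\left[\,y\{2\pi_0(y)-1\}-2\pi_0'(y),\ y^2-1\,\right]^{\rm T}. \tag{1}
$$
The efficiency bound is therefore $\sigma_0^2J^{-1}$, with $J=E\{S(Z_i)S(Z_i)^{\rm T}\}$. We use their result only to identify our limiting variance as the bound.

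The main theorem of Ma & Hart (2007), their Proposition 2, asserts that the bound is attained when $\pi_0$ is replaced by a kernel estimator based on $n^\epsilon$ of the observations, for any $0<\epsilon<1$. Theirs is the only proof known to us. It first obtains a rate for the kernel estimator through an analysis of the sample maximum, and then deduces consistency of a numerical derivative. It next expands the estimated score, both in $\beta$ and along a parametric submodel, and appeals to orthogonality with the nuisance tangent space. The expansion in $\beta$ rests on regularity conditions that are not listed.

We instead write the estimating function as an integral against a difference of two distribution functions and integrate by parts. This moves both the parameter and the numerical differencing onto the empirical distribution function, whose increments are binomial proportions. No submodel, tangent space, Jacobian of the estimated score or consistency of the numerical derivative is needed. The regularity conditions reduce to a Lipschitz kernel and nonsingular $J$, and the rate for the kernel estimator becomes a short by-product.

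The ingredients have precedents. Even functions of $Z_i$ have expectations free of $\pi_0$, a fact that underlies the estimating equations of Ma et al. (2005), Azzalini et al. (2010) and Potgieter (2017). Integration by parts against an empirical distribution function is a classical device for M-estimators; see Boos & Serfling (1980). Our bound on increments is a crude form of those in Stute (1982). From Ma & Hart (2007) we retain conditioning on the pilot estimator, truncation at a multiple of $(\log n)^{1/2}$, and a separate bias bound near the origin.

## 2. The estimating equation

Fix $\epsilon,b\in(0,1)$, and put $N=[n^\epsilon]$, $m=n-N$ and $k=[bN]$, where brackets denote the integer part. The last $N$ observations are reserved for estimating $\pi_0$, so the tuning constants are expressed in terms of $N$. Let $\tilde\beta=(\tilde\xi,\tilde\sigma)^{\rm T}$ be a pilot estimator computed from $X_{m+k+1},\ldots,X_n$, with $\tilde\beta-\beta_0=O_p(N^{-1/2})$. Write $Y_i=(X_{m+i}-\tilde\xi)/\tilde\sigma$ and $K_h(y)=K(y/h)/h$. The estimator of Ma & Hart (2007) is, for $y\ge0$,
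$$
\tilde\pi(y)=\frac{\hat f(y)}{2\phi(y)},\qquad
\hat f(y)=\frac1k\sum_{i=1}^k\{K_h(y-Y_i)+K_h(y+Y_i)\}I(Y_i\ge0),
$$
with $\tilde\pi(y)=1-\tilde\pi(-y)$ for $y<0$.

The score (1) also involves a derivative. For a bounded smooth $\pi$ with bounded derivative,
$$
\int\pi'(y)\phi(y)\,dy=\int y\,\pi(y)\phi(y)\,dy, \tag{2}
$$
and this is why the score has mean zero even at an incorrect skewing function. The orthogonality step of Ma & Hart (2007) amounts to (2) for the estimated function. However, $\tilde\pi$ generally jumps at the origin, and the difference quotient
$$
D\tilde\pi(y)=\frac{\tilde\pi(y+\delta)-\tilde\pi(y-\delta)}{2\delta},\qquad \delta=N^{-1/4},
$$
suggested in their Corollary 1, satisfies (2) only approximately. We make (2) exact by taking the numerical derivative to be $D\tilde\pi+c_n/2$, where
$$
c_n=2\int\{y\tilde\pi(y)-D\tilde\pi(y)\}\phi(y)\,dy
$$
is computable from the data. Substitution in (1) gives the estimating function
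$$
\Psi_n(\beta)=\frac1m\sum_{i=1}^m\tilde S\left(\frac{X_i-\xi}{\sigma}\right)-(c_n,0)^{\rm T},
\qquad
\tilde S(y)=\left[\,y\{2\tilde\pi(y)-1\}-2D\tilde\pi(y),\ y^2-1\,\right]^{\rm T}.
$$
Because $\Psi_n$ is discontinuous, we call $\hat\beta$ a *solution* if $\Psi_n(\hat\beta)=o_p(n^{-1/2})$. Exact roots are a special case.

## 3. Asymptotic properties

Throughout we adopt the setting of §2 and the conditions of Ma & Hart (2007):

(i) $K$ is even, has integral 1, is continuous on $[-1,1]$ and vanishes elsewhere;

(ii) $hN^{1/5}$ is bounded away from zero and infinity;

(iii) $\pi_0'$ and $\pi_0''$ exist and are bounded.

The proofs are in the Appendix. Write $\|u\|^2=\int_0^\infty u^2\phi\,dy$ and $\bar S=m^{-1}\sum_{i=1}^mS(Z_i)$.

**Proposition 1.** *Under* (i)–(iii), *$\|\tilde\pi-\pi_0\|=o_p(N^{-a})$ for every $a<3/10$.*

The case $a=1/4$ is Proposition 1 of Ma & Hart (2007) for a sample of size $N$. The next result is the efficiency theorem.

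**Proposition 2.** *Assume* (i)–(iii), *and let $K$ be Lipschitz on $\mathbb R$. Every sequence $\hat\beta$ that converges in probability to $\beta_0$ satisfies*
$$
\Psi_n(\hat\beta)=\bar S-\sigma_0^{-1}J(\hat\beta-\beta_0)+o_p\big(n^{-1/2}+|\hat\beta-\beta_0|\big). \tag{3}
$$
*If $J$ is also nonsingular, then consistent solutions exist, and each of them satisfies*
$$
\hat\beta-\beta_0=\sigma_0J^{-1}\bar S+o_p(n^{-1/2}). \tag{4}
$$
*In particular, $n^{1/2}(\hat\beta-\beta_0)\to N(0,\sigma_0^2J^{-1})$ in distribution, and $\hat\beta$ is semiparametric efficient.*

Nonsingularity and smoothness are the two kinds of regularity invoked by Ma & Hart (2007), whose proof differentiates the estimated score and hence the kernel. Their expansion about $\beta_0$ likewise concerns a consistent root, since the equation may have several.

Our proof never uses independence between $\tilde\pi$ and $X_1,\ldots,X_m$. Proposition 2 therefore remains true when the averages in $\Psi_n$ and $\bar S$ run over all $n$ observations.

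Efficiency generally requires an estimated score whose bias is $o_p(n^{-1/2})$ (Klaassen, 1987; van der Vaart, 1998, §25.8). Here that requirement can be made explicit. Call $\hat\beta$ an *unshifted solution* if $\Psi_n(\hat\beta)+(c_n,0)^{\rm T}=o_p(n^{-1/2})$, which corresponds to using $D\tilde\pi$ itself as the derivative.

**Proposition 3.** *Assume* (i)–(iii), *with $K$ Lipschitz and $J$ nonsingular. A consistent unshifted solution satisfies* (4) *if and only if $c_n=o_p(n^{-1/2})$. Moreover, in probability,*
$$
\delta^{-2}c_n\to\kappa=\frac13\int\pi_0(y)\phi'''(y)\,dy. \tag{5}
$$
*If $\kappa\ne0$, no unshifted solution is root-$n$ consistent.*

Thus Proposition 2 also covers the unshifted estimator whenever that estimator is efficient.

## 4. An example

Let $\pi_0=\Phi$, the standard normal distribution function, so that the data follow a classical skew-normal distribution. Condition (iii) holds. The first component of $S$ grows like $|y|$ and the second like $y^2$, so $J$ is nonsingular. Two integrations by parts give $\kappa=\frac13\int(\phi')^2\,dy>0$. By Proposition 3, the efficiency theorem is false in this model if it is read with the plain difference quotient.

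Taking the step to be $n^{-1/4}$ does not repair that reading. Apart from the requirement $\delta\to0$, the size of the step matters in the proof only in (A7). Hence (3) and (5) also hold for $\delta=n^{-1/4}$ when $\epsilon>5/8$. For a consistent unshifted solution, the limiting distribution of $n^{1/2}(\hat\beta-\beta_0)$ then has the nonzero mean $\sigma_0J^{-1}(\kappa,0)^{\rm T}$.

## Appendix

### *Technical proofs*

By a change of location and scale, take $\beta_0=(0,1)^{\rm T}$. Let $F$ be the distribution function of $f$, let $C$ denote a generic constant, and put $T=4(\log n)^{1/2}$. We write $A\lesssim B$ if $A\le n^{o(1)}B$, with a nonrandom factor that does not depend on $y$. Powers of $T$ are absorbed by this notation. If $|y|\le T$ and $x=y+o(T)$, then $x^2-y^2=o(\log n)$, so (iii) gives
$$
|f(x)|+|f'(x)|+|f''(x)|+\min\{F(x),1-F(x)\}\lesssim\phi(y). \tag{A1}
$$

With probability tending to one, $|\tilde\beta-\beta_0|\le h^2$ and, since $f\le2\phi$, also $\max_i|X_i|<T/2$. Pathwise statements below refer to this event and to large $n$. In particular, $\tilde\pi(y)=0$ for $y>T$. The symbols $E^*$ and ${\rm var}^*$ denote moments conditional on $\tilde\beta$ alone, at a value with $|\tilde\beta-\beta_0|\le h^2$.

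The error $e=\tilde\pi-\pi_0$ is odd away from the origin, where it has a jump of $2e(0)$.

**Lemma A1.** *Assume* (i)–(iii). *Let $|y|\le T$, and either let $j=0$, or let $j=1$ with $K$ Lipschitz and $y\ne0$. Then*
$$
\phi(y)E^*\{e^{(j)}(y)^2\}\lesssim h^{4-2j}+h^{2-2j}I(|y|<h),\qquad E^*|e^{(j)}(y)|\lesssim h^{-j}.
$$

*Proof.* Take $y\ge0$. Given $\tilde\beta$, the quantity $\hat f^{(j)}(y)$ is an average of $k$ independent terms. Each is bounded by $Ch^{-1-j}$ and vanishes unless $|Y_i-y|\le h$, an event of probability $\lesssim h\phi(y)$ by (A1). Since $k$ is of order $h^{-5}$,
$$
E^*|\hat f^{(j)}(y)|\lesssim h^{-j}\phi(y),\qquad {\rm var}^*\{\hat f^{(j)}(y)\}\lesssim h^{4-2j}\phi(y).
$$
The conditional mean is the convolution $K_h*g^{(j)}(y)$, where $g(t)=\tilde\sigma f(\tilde\xi+\tilde\sigma|t|)$. For $y\ge h$, Taylor's theorem, the symmetry of $K$ and (A1) show that this differs from $g^{(j)}(y)$ by $\lesssim h^{2-j}\phi(y)$. For $y<h$ the difference is $O(h^{1-j})$, because $g$ is Lipschitz. Also, (A1) gives $|g^{(j)}(y)-f^{(j)}(y)|\lesssim h^2\phi(y)$. The lemma follows from $e=(\hat f-f)/(2\phi)$ and $e'=ye+(\hat f'-f')/(2\phi)$. □

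*Proof of Proposition 1.* Lemma A1 gives $E^*\int_0^Te^2\phi\,dy\lesssim h^3\lesssim N^{-3/5}$. Beyond $T$ we have $|e|\le1$, and $\int_T^\infty\phi\,dy\le n^{-8}$. Markov's inequality completes the proof. □

*Proof of Proposition 2.* Put $\theta=\hat\beta-\beta_0$ and $\rho=n^{-1/2}+|\theta|$. By consistency, we may also work on an event $|\theta|\le\eta_n$, for some nonrandom $\eta_n\to0$. Let $F_m(x)=m^{-1}\sum_{i=1}^mI(X_i<x)$, $\Delta=F_m-F$ and $\hat y=\hat\xi+\hat\sigma y$, and define
$$
M(y)=F_m(\hat y)-F(y)=\Delta(\hat y)+G(y),\qquad G(y)=F(\hat y)-F(y).
$$

*Step 1: an exact identity.* The function $\tilde S$ is even almost everywhere, and the even part of $f$ is $\phi$. Hence $\int\tilde Sf\,dy=\int\tilde S\phi\,dy=(c_n,0)^{\rm T}$, so that $\Psi_n(\hat\beta)=\int\tilde S\,dM$. This equals $-\int M\,d\tilde S$, because $\tilde S$ is right-continuous and $M$ is left-continuous.

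Let $S_\delta$ be (1) with $D\pi_0$ in place of $\pi_0'$, so that $\tilde S=S_\delta+2(ye-De,0)^{\rm T}$. A shift of variable gives $\int M\,d(De)=-\int DM\,de$. Therefore
$$
\Psi_n(\hat\beta)=-\int MS_\delta'\,dy-2(R,0)^{\rm T},\qquad R=\int Me\,dy+\int(yM+DM)\,de. \tag{A2}
$$
By (iii), $|S_\delta'(y)|\le C(1+|y|)$, and $S_\delta'\to S'$ pointwise.

For $|y|>T-1$ we have $M(y)=\Delta(y)=I(y>0)-F(y)$, and for $|y|>T$ both $e$ and $e'$ are bounded by $C$. Thus every integrand in (A2), and in (A8) below, is at most $C(1+y^2)\phi(|y|-1)$ in absolute value on $|y|>T$. This region contributes $O(n^{-7})$, so pointwise bounds are needed only for $|y|\le T$.

*Step 2: bounds for $M$.* Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) shows that a binomial proportion with $m$ trials and mean $p$ differs from $p$ by more than $(2pt/m)^{1/2}+t/m$ with probability at most $2\exp(-t)$. Apply this with $t=3\log m$ to the at most $(m+1)^2$ intervals whose endpoints are quantiles of $F$ of orders $0,1/m,\ldots,1$. Any other interval lies between two of these, the inner one possibly empty, whose probabilities are within $2/m$ of its own. So, with probability tending to one, for all $x,x'\in[-\infty,\infty]$,
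$$
|\Delta(x)-\Delta(x')|\lesssim\{|F(x)-F(x')|/n\}^{1/2}+1/n. \tag{A3}
$$
Since $G'(y)=\hat\sigma f(\hat y)-f(y)$, the mean value theorem and (A1) give
$$
|G(y)|+|DG(y)|\lesssim|\theta|\phi(y). \tag{A4}
$$
Use (A3) for the tail interval beyond $\hat y$ and for the interval with endpoints $\hat y\pm\hat\sigma\delta$. By (A1), their probabilities are $\lesssim\phi(y)$ and $\lesssim\delta\phi(y)$, respectively. Together with (A4), this yields
$$
|M(y)|+|DM(y)|\lesssim\rho\,\big\{\delta^{-1/2}\phi(y)^{1/2}+n^{-1/2}\delta^{-1}\big\}. \tag{A5}
$$

*Step 3: the remainder.* Let $\nu$ be the measure on $[-T,T]$ with density $|e|+|e'|$ and an additional atom $2|e(0)|$ at the origin. Lemma A1 gives
$$
E^*\int\phi^{1/2}\,d\nu\lesssim h,\qquad E^*\int d\nu\lesssim h^{-1}. \tag{A6}
$$
By (A5), the contribution of $[-T,T]$ to $|R|/\rho$ is $\lesssim\delta^{-1/2}\int\phi^{1/2}d\nu+n^{-1/2}\delta^{-1}\int d\nu$. By (A6), this bound has conditional mean
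$$
\lesssim h\delta^{-1/2}+(n^{1/2}\delta h)^{-1}\lesssim N^{-3/40}+N^{-1/20}. \tag{A7}
$$
Hence $R=o_p(\rho)$.

*Step 4: the leading term.* Write $M(y)=\Delta(y)+f(y)(1,y)\theta+r(y)$, where
$$
r(y)=\{\Delta(\hat y)-\Delta(y)\}+\{G(y)-f(y)(\hat y-y)\}.
$$
By (A3) and (A4), the first bracket is $\lesssim(\rho/n)^{1/2}\le\rho n^{-1/4}$ in absolute value. By Taylor's theorem and the Gaussian decay of $f'$, the second is bounded by $C|\theta|^2\exp(-|y|)$. Thus $\int_{-T}^T|rS_\delta'|\,dy=o_p(\rho)$.

Since $E|\Delta|\le\{F(1-F)/m\}^{1/2}$, dominated convergence lets us replace $S_\delta'$ by $S'$ in the other two terms, at a cost of $o_p(\rho)$. Consequently
$$
-\int MS_\delta'\,dy=-\int\Delta S'\,dy-\left\{\int S'(y)(1,y)f(y)\,dy\right\}\theta+o_p(\rho). \tag{A8}
$$

To evaluate these integrals, let $v=\{(2\pi_0-1)\phi,\ y\phi\}^{\rm T}$, the odd part of $(1,y)^{\rm T}f$. Differentiation gives $v'=-S\phi$. As $S$ is even, $\int Sf\,dy=\int S\phi\,dy=0$, and so $-\int\Delta S'\,dy=\int S\,d\Delta=\bar S$. As $S'$ is odd, the matrix in braces is
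$$
\int S'v^{\rm T}dy=\int SS^{\rm T}\phi\,dy=\int SS^{\rm T}f\,dy=J.
$$
This proves (3).

Now let $J$ be nonsingular. By (3), $\beta_0+J^{-1}\bar S$ is a consistent solution. For any consistent solution, (3) gives $J\theta=\bar S+o_p(n^{-1/2}+|\theta|)$. This forces $\theta=O_p(n^{-1/2})$, and (4) follows. The central limit theorem and $m/n\to1$ give the limiting distribution. □

*Proof of Proposition 3.* If $c_n=o_p(n^{-1/2})$, an unshifted solution is a solution, and Proposition 2 applies. Conversely, (3) and (4) imply $\Psi_n(\hat\beta)=o_p(n^{-1/2})$, which for an unshifted solution gives $c_n=o_p(n^{-1/2})$.

A shift of variable shows that $c_n=2\int\tilde\pi\,(D\phi-\phi')\,dy$. By Taylor's theorem, $\delta^{-2}(D\phi-\phi')$ tends pointwise to $\phi'''/6$ and is bounded in absolute value by $C\phi^{3/4}$. The Cauchy–Schwarz inequality and Proposition 1 give $\int|e|\phi^{3/4}dy\le C\|e\|=o_p(1)$. Dominated convergence now yields (5).

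Finally, if an unshifted solution were root-$n$ consistent, (3) would give $c_n=O_p(n^{-1/2})$. When $\kappa\ne0$ this contradicts (5), because $n^{1/2}\delta^2=(n/N)^{1/2}\to\infty$. □

## References

Azzalini, A. (1985). A class of distributions which includes the normal ones. *Scand. J. Statist.* **12**, 171–8.

Azzalini, A., Genton, M. G. & Scarpa, B. (2010). Invariance-based estimating equations for skew-symmetric distributions. *Metron* **68**, 275–98.

Boos, D. D. & Serfling, R. J. (1980). A note on differentials and the CLT and LIL for statistical functions, with application to M-estimates. *Ann. Statist.* **8**, 618–24.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford: Oxford University Press.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.* **15**, 1548–62.

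Ma, Y. & Hart, J. D. (2007). Constrained local likelihood estimators for semiparametric skew-normal distributions. *Biometrika* **94**, 119–34.

Ma, Y., Genton, M. G. & Tsiatis, A. A. (2005). Locally efficient semiparametric estimators for generalized skew-elliptical distributions. *J. Am. Statist. Assoc.* **100**, 980–9.

Potgieter, C. J. (2017). Density deconvolution for generalized skew-symmetric distributions. arXiv:1706.01507.

Stute, W. (1982). The oscillation behavior of empirical processes. *Ann. Prob.* **10**, 86–107.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Wang, J., Boyer, J. & Genton, M. G. (2004). A skew-symmetric representation of multivariate distributions. *Statist. Sinica* **14**, 1259–70.
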